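# Sequential Massive Random Access to Gaussian Sources with Memory: A Corrected Rate-Distortion Theorem and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sequential Massive Random Access (SMRA), a server stores one description of a source and serves each client by extracting bits from it. The extracted bits depend on which of $M$ correlated sources the client already holds. Dupraz, Maugey, Roumy and Kieffer stated achievable rates and distortions for Gaussian sources with Toeplitz conditional covariances. Their statement is false as printed. We correct it and give a short proof, built on one Poisson matching argument and a telescoping sum.

The corrected theorem keeps the printed distortions. It changes the rates only for parameters at which the printed values violate the rate-distortion converse. It pairs eigenvalues by frequency and allows up to $2^M-1$ stored indices instead of $M$. An example shows that it fails in general if eigenvalues are paired by size, or if only $M$ indices are allowed. When the spectra are pointwise ordered, $M$ indices suffice.

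## 1 Introduction

A server with many clients cannot afford to compress its data again for each request. It can still select part of a stored file, according to what the client has already received. This is the SMRA problem, formalized in [2] with free viewpoint television as a motivating application. A code is judged by the size of the stored file, the size of each extracted part, and the resulting distortions.

SMRA belongs to source coding with side information at one or several decoders [3, 4]. Incremental binning, in which a less informed decoder reads more bits, appears in [5]. Tian and Diggavi [6] combined it with layered descriptions for memoryless sources. Gaussian sources with memory are the subject of Theorem 3 of Dupraz, Maugey, Roumy and Kieffer [1]. Their argument, the only one we know for this model, uses two typical sets, three kinds of error events, spectral mutual information, ergodicity, and a binning analysis imported from [2].

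That theorem cannot be proved as printed, since for some parameters it promises a reduction of distortion at rate zero. This paper proves a corrected version, with eigenvalues paired by frequency and with up to $2^M-1$ stored indices for $M$ possible previous requests. Under these two conventions, it contains every instance of the printed statement that is true.

The proof uses no typical sets, covering or packing lemmas, information spectrum, or ergodicity. Its only coding tool is the Poisson matching lemma of Li and Anantharam [8], which builds on [7] and which we reprove in a few lines. The use of randomly labelled points for Wyner-Ziv coding is also theirs (see [9] for a finite version), and the layering follows the idea of [6]. What we add is that the layers can be designed from coordinate variances alone, in any common basis. The storage and transmission rates then come from the same telescoping sum.

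Section 2 describes the codes and the sources. Section 3 compares the statement of [1] with the classical converse. Section 4 gives the theorem, its proof and three examples.

## 2 Lossy source coding for SMRA

### 2.1 Notations

Each requested source $X_{(k)}$ of [1] has its own encoder and parameters, so we fix $k$ and omit it. We write $X\in\mathbb R^n$ for the requested vector and $Y_1,\dots,Y_M$ for the possible previous requests. The symbol $\log$ denotes the base 2 logarithm, $\log^+=\max(0,\log)$, and
$$\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega .$$

### 2.2 Coding scheme definition

**Definition 1 (SMRA code).** A code of length $n$ has three parts:

- an *offline encoder*, which maps $(X,Y_1,\dots,Y_M)$ to a string of $B$ bits;
- for each $j$, an *online extractor*, which returns the bits in a fixed set of positions $\mathcal I_j\subseteq\{1,\dots,B\}$;
- for each $j$, a *decoder*, which computes $\hat X_j$ from these bits and $Y_j$.

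The code is *nested* if the sets $\mathcal I_j$ form a chain under inclusion.

**Definition 2 (Achievability).** The tuple $(S,(R_j,D_j)_j)$ is achievable if a sequence of codes satisfies, for every $j$,
$$B\le nS+o(n),\qquad |\mathcal I_j|\le nR_j+o(n),\qquad E\|X-\hat X_j\|^2\le nD_j+o(n).$$

In [1], the stored string is cut into exactly $M$ indices, and each extractor returns some of them. A nested code has this form. For a general code, merging the positions read by the same set of decoders gives at most $2^M-1$ indices.

### 2.3 Gaussian source model with memory

As in [1], the difference $Z_j=X-Y_j$ is independent of $Y_j$ and has law $\mathcal N(0,\Sigma_j)$. The matrix $\Sigma_j=(\rho_j(a-b))_{a,b\le n}$ is Toeplitz and positive definite for every $n$. We denote its eigenvalues by $\lambda_{j,1},\dots,\lambda_{j,n}$. We assume nothing else about the joint law of the sources.

By Herglotz's theorem, the $\rho_j(h)$ are the Fourier coefficients of a finite positive measure. Let $f_j$ be the density of its absolutely continuous part with respect to $d\omega/2\pi$. We use two classical facts.

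- **Fejér-Lebesgue** [10, Ch. III, §8]. The means
$$\sigma_{j,n}(\omega)=\sum_{|h|<n}\Big(1-\frac{|h|}{n}\Big)\rho_j(h)\cos h\omega$$
converge to $f_j(\omega)$ for almost every $\omega$.
- **Szegő's theorem for measures** [11]. The empirical law of the eigenvalues of $\Sigma_j$ converges weakly to the law of $f_j(\omega)$, for $\omega$ uniform on $[-\pi,\pi]$.

The storage rate in [1] compares the $i$-th eigenvalues of different matrices, without specifying their order. We say that the eigenvalues are *paired by frequency* if the empirical law of the vectors $(\lambda_{1,i},\dots,\lambda_{M,i})$ converges weakly to the law of $(f_1(\omega),\dots,f_M(\omega))$.

Such a pairing always exists. Take any arrays of $n$ vectors with this limiting law, and list the eigenvalues of $\Sigma_j$ in the same relative order as the $j$-th coordinates. By Szegő's theorem, the quantile functions of the two lists have the same limit almost everywhere, so the joint limiting law is unchanged. If every $f_j$ is nonincreasing on $[0,\pi]$, sorting the eigenvalues by size pairs them by frequency.

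## 3 Source coding performance: known bounds

For parameters $\theta,\delta>0$, Theorem 3 of [1] asserts that the following values are jointly achievable:
$$
\begin{aligned}
R_j^\circ&=\lim_n\frac1n\sum_i\tfrac12\log^+\frac{\lambda_{j,i}}\theta,\qquad
S^\circ=\lim_n\frac1n\sum_i\max_j\tfrac12\log^+\frac{\lambda_{j,i}}\theta,\\
D_j^\circ&=\lim_n\frac1n\sum_i\min\Big(\theta,\frac{\lambda_{j,i}\delta}{\lambda_{j,i}+\delta}\Big).
\end{aligned}\tag{1}
$$

Compare this with the converse for Gaussian vectors [12, §10.3.3]. If $e_i$ is the mean squared error of decoder $j$ along the $i$-th eigenvector of $\Sigma_j$, then
$$|\mathcal I_j|\ \ge\ I(Z_j;\hat X_j-Y_j)\ \ge\ \sum_i\tfrac12\log^+(\lambda_{j,i}/e_i).$$
The function $e\mapsto e+\theta\ln^+(\lambda/e)$ is smallest at $e=\min(\theta,\lambda)$. Hence every code satisfies
$$E\|X-\hat X_j\|^2+(2\theta\ln2)\,|\mathcal I_j|\ \ge\ \sum_i\Big[\min(\theta,\lambda_{j,i})+\theta\ln^+\frac{\lambda_{j,i}}\theta\Big].\tag{2}$$
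At rate $R_j^\circ$, the distortion is therefore at least $\langle\min(\theta,f_j)\rangle$.

The values (1) can violate this bound. For $\Sigma_j=I$ and $\theta=\delta=1$, they give distortion $1/2$ at rate $0$, whereas the least possible distortion is $1$.

## 4 Lossy source coding for correlated Gaussian vectors

For $v\ge0$, put
$$r(v)=\tfrac12\log\max\Big(1+\frac v\delta,\ \frac v\theta\Big),\qquad d(v)=\min\Big(\theta,\ \frac{v}{1+v/\delta}\Big).$$
The function $d$ is the distortion in (1). The function $r$ is the rate in (1), with its floor $0$ replaced by $\frac12\log(1+v/\delta)$.

**Theorem 3.** *Consider the model of Section 2.3, with eigenvalues paired by frequency. Let $0<\theta<\infty$ and $0<\delta\le\infty$. The following limits exist, and they are jointly achievable by the codes of Definition 1:*
$$
\begin{aligned}
R_j&=\lim_n\frac1n\sum_i r(\lambda_{j,i})=\langle r(f_j)\rangle,\\
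S&=\lim_n\frac1n\sum_i\max_j r(\lambda_{j,i})=\langle\max_j r(f_j)\rangle,\\
D_j&=\lim_n\frac1n\sum_i d(\lambda_{j,i})=\langle d(f_j)\rangle.
\end{aligned}\tag{3}
$$
*If $f_1\le\dots\le f_M$ almost everywhere, or if $\delta\le\theta$, the codes can be taken nested, with storage rate $\max_jR_j$.*

The theorem covers every valid instance of (1) with this pairing. Indeed, suppose that (1) is achievable. Since $d(v)\le\min(\theta,v)$, the bound (2) forces $d(f_j)=\min(\theta,f_j)$ almost everywhere. We also have $r(0)=0$ and $r(v)=\frac12\log(v/d(v))$ for $v>0$. Thus $r(f_j)=\frac12\log^+(f_j/\theta)$ almost everywhere, and (1) coincides with (3).

Two choices of $\delta$ deserve mention. For $\delta=\infty$, the rates are exactly the printed $R_j^\circ$ and $S^\circ$, and each distortion meets the converse (2). For $\delta\le\theta$, the pair $(R_j,D_j)$ is the one computed in equations (17) and (18) of [1].

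### 4.1 Proof of achievability

The following lemma is a form of the Poisson matching lemma [8].

**Lemma 4.** *Give each point $(u,\tau)$ of a unit-intensity Poisson process on $\mathbb R^N\times(0,\infty)$ an independent label, an infinite string of fair bits. Let $p$ and $q$ be positive probability densities on $\mathbb R^N$. A sender selects the point minimizing $\tau/p(u)$, whose position we call $U$, and reveals the first $\ell$ bits of its label. Among the points whose labels begin with these bits, a receiver selects the one minimizing $\tau/q(u)$. Then $U$ has density $p$, and*
$$P(\text{the two points differ}\mid U)\le 2^{-\ell}\,p(U)/q(U).$$

*Proof.* The change of variable $s=\tau/p(u)$ turns Lebesgue measure into $p(u)\,du\,ds$. So the scores $s$ form a unit-rate Poisson process on $(0,\infty)$, marked by independent positions of density $p$. In particular, $U$ has density $p$ and is independent of the least score $s_1$, which has mean $1$. Given $(U,s_1)$, the other points form a unit-intensity Poisson process on $\{\tau>s_1p(u)\}$.

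The sender's point has $\tau/q(u)=a$, where $a=s_1p(U)/q(U)$. An error requires another point with a matching label in the region $\{\tau\le a\,q(u)\}$, whose volume is $a$. The expected number of such points is at most $2^{-\ell}a$. Average over $s_1$. ∎

We now prove Theorem 3. The functions $r$ and $d$ are continuous, with $d\le\theta$ and $r(v)^2\le cv$ for a constant $c$. Moreover, $\frac1n\sum_i\lambda_{j,i}=\rho_j(0)$. Weak convergence and uniform integrability therefore give the equalities in (3).

Assume $\delta<\infty$ until the last paragraph. For each $n$, write all vectors in an orthonormal basis, to be chosen later, and take numbers $v_{j,i}\ge\operatorname{Var}(Z_{j,i})$. Split the coordinates $i$ into at most $M!$ groups, according to the order of $v_{1,i},\dots,v_{M,i}$.

We code the groups separately and concatenate the strings. So restrict all vectors and covariance matrices to one group, of size $N\le n$. Renumber the decoders so that $v_{1,i}\le\dots\le v_{M,i}$ on this group.

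**Test channels.** The function $t(v)=\max(1/\delta,\ 1/\theta-1/v)$ is nondecreasing, and
$$r(v)=\tfrac12\log\big(1+v\,t(v)\big),\qquad d(v)=\frac{v}{1+v\,t(v)}.\tag{4}$$
Put $t_{0,i}=0$ and $t_{m,i}=t(v_{m,i})$. For $m=1,\dots,M$, layer $m$ is
$$U_m=H_mX+G_m,\qquad H_m=\operatorname{diag}\big(\sqrt{t_{m,i}-t_{m-1,i}}\,\big),\tag{5}$$
where the $G_m$ are standard Gaussian vectors, independent of each other and of the sources.

Given $(Y_j,U_1,\dots,U_m)$, the vector $X$ is Gaussian with covariance $C_{j,m}$, where
$$C_{j,m}=\big(\Sigma_j^{-1}+\operatorname{diag}(t_{m,i})\big)^{-1},\qquad (C_{j,m})_{ii}\le\frac{v_{j,i}}{1+v_{j,i}t_{m,i}}.\tag{6}$$
The inequality holds because the best estimate of $X_i$ from the $i$-th coordinates of the observations alone already meets this bound.

Consequently, given $(Y_j,U_1,\dots,U_{m-1})$, the layer $U_m$ has a Gaussian density $q_{j,m}$ with covariance $K_{j,m}=I+H_mC_{j,m-1}H_m$. Hadamard's inequality $\det K\le\prod_iK_{ii}$ and (6) give
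$$\tfrac12\log\det K_{j,m}\ \le\ b_{j,m}:=\sum_i\tfrac12\log\frac{1+v_{j,i}t_{m,i}}{1+v_{j,i}t_{m-1,i}}.\tag{7}$$
Each ratio is nondecreasing in $v_{j,i}$, because $t_{m,i}\ge t_{m-1,i}$. Hence the integers
$$\ell_{j,m}=\lceil b_{j,m}+2n^{2/3}\rceil$$
are nondecreasing in $j$.

**Random code generation.** For each layer, draw a labelled Poisson process as in Lemma 4. The processes are independent of each other and of the sources.

**Encoding.** In process $m$, apply the sender's rule with the density $p_m$ of $\mathcal N(H_mX,I)$. By Lemma 4, the selected positions $U_m$ and the sources have exactly the joint law (5). Store the first $\ell_{M,m}$ bits of the $m$-th selected label. For each $m\le j$, extractor $j$ returns the first $\ell_{j,m}$ of these bits.

**Decoding.** Decoder $j$ treats the layers $m=1,\dots,j$ in turn. It applies the receiver's rule with $q_{j,m}$, computed from $Y_j$ and the layers already decoded. It then outputs $E[X\mid Y_j,U_1,\dots,U_j]$, evaluated at the decoded layers.

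**Probability of error.** At its first wrong layer $m$, decoder $j$ is using the true density $q_{j,m}$. This density and $p_m$ are functions of $(X,Y_j,U_1,\dots,U_{m-1})$, which is independent of process $m$. By Lemma 4, a first error at layer $m$ has probability at most
$$E\min\Big\{1,\ 2^{-\ell_{j,m}}\frac{p_m(U_m)}{q_{j,m}(U_m)}\Big\}.\tag{8}$$
Let $G'$ be $U_m$, centered and whitened under $q_{j,m}$. Then
$$\log\frac{p_m(U_m)}{q_{j,m}(U_m)}=\tfrac12\log\det K_{j,m}+\tfrac{\log e}2\big(\|G'\|^2-\|G_m\|^2\big).$$
Both squared norms are $\chi^2_N$ variables, so their difference has mean $0$ and variance at most $8n$. By Chebyshev's inequality and (7), the logarithm exceeds $b_{j,m}+n^{2/3}$ with probability $O(n^{-1/3})$. So (8) is at most $O(n^{-1/3})+2^{-n^{2/3}}$. Summing over $j$ and $m$, all decoders recover all their layers with probability $1-O(n^{-1/3})$.

**Distortion and rate computation.** With the true layers, the estimation error of decoder $j$ has law $\mathcal N(0,C_{j,j})$. By (4) and (6), its squared norm has mean at most $\sum_id(v_{j,i})$. Since $t\ge1/\delta$, we have $C_{j,j}\preceq\delta I$, so the variance of the squared norm is $2\operatorname{tr}(C_{j,j}^2)\le2n\delta^2$. Hence, with probability $1-O(n^{-1/3})$,
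$$\|X-\hat X_j\|^2\le\sum_id(v_{j,i})+n^{2/3}\quad\text{for all }j.\tag{9}$$
Fix a realization of the labelled processes for which this probability bound holds. The code is now deterministic.

The encoder knows every $Y_j$, so it can test (9). It stores the result in one more bit, which every extractor returns. If (9) fails, decoder $j$ outputs $Y_j$ instead. Since $E\|Z_j\|^4\le3(\operatorname{tr}\Sigma_j)^2=O(n^2)$, the Cauchy-Schwarz inequality shows that failures add $O(n^{5/6})$ to the expected squared error.

The rates telescope. By (7) and (4),
$$\sum_{m\le j}b_{j,m}=\sum_i\tfrac12\log(1+v_{j,i}t_{j,i})=\sum_ir(v_{j,i}).$$
The stored bits are exactly those read by decoder $M$, and $r(v_{M,i})=\max_jr(v_{j,i})$ on the group. Adding up the groups, we obtain a code with
$$
\begin{gathered}
|\mathcal I_j|\le\sum_{i=1}^nr(v_{j,i})+o(n),\qquad B\le\sum_{i=1}^n\max_jr(v_{j,i})+o(n),\\
E\|X-\hat X_j\|^2\le\sum_{i=1}^nd(v_{j,i})+o(n).
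\end{gathered}\tag{10}
$$
The $o(n)$ terms are uniform in the basis and in the $v_{j,i}$.

**Choice of the basis.** Index time by $a=-\frac{n-1}2,\dots,\frac{n-1}2$, and let $\omega_i=\phi+2\pi i/n$ for an offset $\phi$. We use the shifted Hartley vectors
$$w_i(a)=n^{-1/2}(\cos\omega_ia+\sin\omega_ia),\qquad i=1,\dots,n.$$
Expand products by the identity $(\cos x+\sin x)(\cos y+\sin y)=\cos(x-y)+\sin(x+y)$. The sine terms cancel by the symmetry of the time indices. What remains shows that the $w_i$ are orthonormal and that $w_i^{\mathsf T}\Sigma_jw_i=\sigma_{j,n}(\omega_i)$. We take $v_{j,i}=\sigma_{j,n}(\omega_i)$.

Let $g_n(\omega)\in\mathbb R^{2M+1}$ list the summands of (10), evaluated at $(\sigma_{j,n}(\omega))_j$. Define $g$ in the same way from $(f_j)_j$. Then $g_n\to g$ almost everywhere, by the Fejér-Lebesgue theorem. The $g_n$ are bounded in $L^2$, since $\langle\sigma_{j,n}\rangle=\rho_j(0)$. Hence $g_n\to g$ in $L^1$.

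The averaging operators
$$A_nh(\phi)=\frac1n\sum_ih(\phi+2\pi i/n)$$
are contractions of $L^1$. They satisfy $A_nh\to\langle h\rangle$ in $L^1$ for continuous periodic $h$, and so for all $h\in L^1$. Therefore $A_ng_n\to\langle g\rangle$ in $L^1$, and there are offsets $\phi_n$ with $A_ng_n(\phi_n)\to\langle g\rangle$. With these offsets, (10) gives (3).

**Nested codes and $\delta=\infty$.** If $f_1\le\dots\le f_M$, replace $\sigma_{j,n}$ by $\max_{j'\le j}\sigma_{j',n}$. This function has the same almost-everywhere limit and a bounded mean. There is then a single group, and $\mathcal I_1\subseteq\dots\subseteq\mathcal I_M$.

If $\delta\le\theta$, then $t\equiv1/\delta$ and only the first layer is nonzero. Code this layer on all $n$ coordinates at once, and store the longest of the prefixes read by the decoders. The code is nested, with storage rate $\max_jR_j$.

Finally, the integrals in (3) converge as $\delta\to\infty$ to their values at $\delta=\infty$, by dominated convergence. A diagonal choice of codes settles that case and preserves nestedness. ∎

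### 4.2 Examples

The first two models are those considered in [1]. The third justifies the conventions of Section 2.

**Nearest neighbor correlation.** Here $f_j(\omega)=\sigma_j^2(1+\cos\omega)$. The spectra are ordered, so $M$ indices suffice and $S=\max_jR_j$. Near $\omega=\pi$ we have $0<f_j<\theta$, and there $d(f_j)<\min(\theta,f_j)$ for every finite $\delta$. So the values (1) are not achievable for any finite $\delta$, and the corrected rates (3) are needed.

**First-order Markov source.** Here
$$f_j(\omega)=\frac{1-\gamma_j^2}{1-2\gamma_j\cos\omega+\gamma_j^2},\qquad(\gamma_1,\gamma_2,\gamma_3)=(\tfrac12,\tfrac14,\tfrac15).$$
These spectra decrease on $[0,\pi]$, so sorting the eigenvalues pairs them by frequency. They are all at least $1/3$. If $1/\theta\ge3+1/\delta$, then (1) and (3) agree, with $D_j=\theta$ and $R_j=\frac12\log\big((1-\gamma_j^2)/\theta\big)$.

**Mirrored spectra.** Let $T$ have entries $1/2$ on the two diagonals next to the main one, and zeros elsewhere. Its eigenvalues are $c_i=\cos\frac{\pi i}{n+1}$. Take $X=Y_1+Y_2+Z$, with independent centered Gaussian terms of covariances $I-T$, $I+T$ and $I$. Then $\Sigma_1=2I+T$ and $\Sigma_2=2I-T$ have the same eigenvalues. For $\theta=1/2$ and $\delta=1$, both (1) and (3) give
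$$D_1=D_2=\tfrac12,\qquad R_1=R_2=R:=\big\langle\tfrac12\log(4+2\cos\omega)\big\rangle .$$

**Proposition 5.** *For this source, no sequence of codes with $n\to\infty$ and $|\mathcal I_1\cup\mathcal I_2|\le nR+o(n)$ gives both decoders distortion at most $1/2+o(1)$.*

*Proof.* Suppose that one does, and let $W$ be the bits in $\mathcal I_1\cup\mathcal I_2$. Write $p$ for the densities of the source, and $\psi$ for the density of $\mathcal N(\hat X_1,\frac12I)$. Compare the law of $(X,Y_2)$ given $(W,Y_1)$ with the density $\psi(x)\,p(y_2\mid x,Y_1)$. The expected relative entropy is
$$I(X,Y_2;W\mid Y_1)+E\log\frac{p(X\mid Y_1)}{\psi(X)}\ \le\ H(W)-\tfrac12\log\det(2\Sigma_1)+o(n)\ \le\ o(n),$$
where the first inequality uses the distortion bound.

Let $P$ be the law of $X$ given $(W,Y_1,Y_2)$. The chain rule gives $E\,D(P\|Q_1)=o(n)$, where
$$Q_1(x)\propto\psi(x)\,\frac{p(x\mid Y_1,Y_2)}{p(x\mid Y_1)}$$
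is Gaussian with inverse covariance $3I-\Sigma_1^{-1}$. In the same way, $E\,D(P\|Q_2)=o(n)$ for a Gaussian $Q_2$ with inverse covariance $3I-\Sigma_2^{-1}$.

In the eigenbasis of $T$, these two matrices are diagonal, with entries $\alpha_i=3-\frac1{2+c_i}$ and $\beta_i=3-\frac1{2-c_i}$. Whatever the means of $Q_1$ and $Q_2$, Jensen's inequality and a Gaussian integral give
$$D(P\|Q_1)+D(P\|Q_2)\ \ge\ -2\log\int\sqrt{Q_1Q_2}\ \ge\ \sum_i\log\frac{\alpha_i+\beta_i}{2\sqrt{\alpha_i\beta_i}}.$$
The last sum grows linearly in $n$, a contradiction. ∎

Pairing the eigenvalues by size would give storage rate $R$, which Proposition 5 excludes.

Now suppose that only two indices are stored. Then $\mathcal I_1$ and $\mathcal I_2$ are either nested or disjoint. At rates $R$ and distortions $1/2$, Proposition 5 excludes the first case. In the second, (2) forces a storage rate of at least $2R$. This exceeds the value $S$ in (3), because both $r(f_j)$ are positive. So $M$ indices do not suffice in general.

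Related effects of oppositely ordered side information, when the encoder does not observe it, are studied in [13].

## 5 Conclusion

The SMRA theorem of [1] holds after a correction of its rate function, provided that eigenvalues are paired by frequency and up to $2^M-1$ indices are stored. The examples show that none of the three changes can be dropped in general. The coding argument consists of one matching lemma, Hadamard's inequality and a telescoping sum. We have not determined whether the storage rate in (3) is the least possible when the spectra cross and $\delta>\theta$.
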